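# Exact Conditions for Robust Regret Against a Baseline That Knows the Plant

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives exact conditions for robust regret when the non-causal baseline knows both the disturbance and the true plant. The plant is a discrete-time, linear time-invariant (LTI) system with one norm-bounded LTI uncertainty block of any size. We assume that no model in the set has a unit-circle zero from control to error, and we require the regret bound to hold with a uniform margin. We show that an LTI controller achieves robust regret if and only if it satisfies a scaled $H_\infty$ condition of some finite order. The condition is convex in the scalings and, separately, in the Youla parameter. Order $O(1/\epsilon^2)$ suffices for margin $\epsilon$, with a constant that depends on gain bounds but not on any dimension. Order one is a standard $H_\infty$ problem, and for a nominal baseline it reduces to the condition of Liu and Seiler. It is exact for sufficiently slowly varying uncertainty, and a variant is exact for one real parameter. An example shows that no fixed order is exact for LTI uncertainty.

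## I. Introduction

This paper studies output feedback for an uncertain, discrete-time LTI plant. The controller must stabilize every model in a given set. On each model, its cost must also stay close to the least cost attainable with advance knowledge of the disturbance and of that model.

Two lines of work are closest to ours. The first measures performance against an optimal non-causal controller. For a known plant, additive regret [3] and competitive ratio [4] lead to $H_\infty$-type problems. Liu and Seiler [1] added unstructured LTI uncertainty. Their main result, Theorems 3 and 4 of [1], is that robust regret is equivalent to a scaled $H_\infty$ condition. Their baseline is designed and evaluated on the nominal model, and they left open the case where it knows the true model.

Martin et al. [5] treated such a baseline by sampling the uncertainty. Liu and Seiler [2] treated it for real parameters, using a spectral factor that depends on the parameters. This dependence is generally not rational, so their design replaces it with an affine fit. The resulting bound is not guaranteed and is exceeded in their example. They list an exact formulation and the extension to dynamic uncertainty as future work.

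The second line asks when scaling tests are lossless. Results are known for simple block structures [6], time-varying uncertainty [8]–[10], and one scalar parameter [11]–[13]. Scalings for repeated full blocks appear in [7]. Polynomial multipliers give asymptotically exact tests for robust matrix inequalities [14] and for Hermitian polynomials [15]–[19].

Our main contribution, Theorem 1, extends the equivalence in [1] to the baseline that knows the plant, for the same uncertainty set. We never compute the baseline controller. Instead, we compare the closed loop with all trajectories of a second copy of the plant that contains the same uncertainty. We scale the two copies jointly and only then take a spectral factor. This factor is rational and does not depend on the uncertainty or, for given scalings, on the controller.

Section II proves this result and bounds the order of the scalings independently of dimension. Section III adapts the classical losslessness arguments to time-varying, real parametric, and single-input, single-output (SISO) uncertainty. In particular, it removes the approximation in [2]. Section IV shows that the order in Theorem 1 cannot be fixed in advance.

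Two limitations remain. As in [1], the joint search over the controller and the scalings is not convex. Also, the tests grow quickly with their order, so the order bound is mainly of theoretical value.

## II. Robust Regret With a Model-Aware Baseline

### A. Notation

The Euclidean norm of a vector is $|\cdot|$. The symbol $\|\cdot\|$ denotes an induced norm or the norm on $\ell_2$, the space of real, two-sided, square-summable sequences. The unit delay is $S$, and $\otimes$ is the Kronecker product. All LTI systems are real and finite-dimensional. FIR means causal with finite impulse response. We often use the fact that $W^*W\preceq V^*V$ if and only if $W=\Gamma V$ for a contraction $\Gamma$.

For $z\in\mathbb C^n$, the vector $z^{[k]}$ lists the $n_k=\binom{n+k-1}{k}$ monomials of degree $k$ in $z$. A form $z^{[k]*}\Lambda z^{[k]}$ determines its Hermitian *coefficient matrix* $\Lambda$ uniquely. If $B$ has $n$ columns, define $B^{(k)}$ by
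$$B^{(k)}z^{[k]}=z^{[k-1]}\otimes Bz .$$
The map $B\mapsto B^{(k)}$ is linear, and $B^{(1)}=B$.

### B. Problem Formulation

The plant $P$ is
$$
\begin{bmatrix}x_{t+1}\\ v_t\\ e_t\\ y_t\end{bmatrix}=
\begin{bmatrix}A&B_w&B_d&B_u\\ C_v&D_{vw}&D_{vd}&D_{vu}\\ C_e&D_{ew}&D_{ed}&D_{eu}\\ C_y&D_{yw}&D_{yd}&0\end{bmatrix}
\begin{bmatrix}x_t\\ w_t\\ d_t\\ u_t\end{bmatrix},\tag{1}
$$
with $(A,B_u)$ stabilizable. The loops are closed by $u=Ky$ and $w=\Delta v$. The controller $K$ is causal and LTI. The uncertainty belongs to the set $\mathbf\Delta$ of stable, causal, $n_w\times n_v$ LTI systems with $\|\Delta\|_\infty\le1$. The closed-loop cost is $J(K,d,\Delta)=\|e\|^2$.

Let $M=F_L(P,K)$ be the map from $(w,d)$ to $(v,e)$, and let $M_{11}$ be its block from $w$ to $v$. The loop is *robustly stable* if it is well-posed and stable for every uncertainty. By the small gain theorem [1, Theorem 5], this holds exactly when $K$ internally stabilizes $P$ and $\|M_{11}\|_\infty<1$.

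Fix $\alpha\in[0,1]$. The baseline cost is
$$
J^o(d,\Delta):=\inf\{\|e\|^2:\ (x,w,u)\in\ell_2\text{ satisfies (1) and }w=\alpha\Delta v\}.\tag{2}
$$
No causality is imposed on $u$. When Theorem 1 of [1] applies to the model with uncertainty $\alpha\Delta$, this is the cost of that model's optimal non-causal controller. Thus $\alpha=0$ gives the baseline of [1], and $\alpha=1$ gives the baseline that knows the true plant.

**Definition 1.** Let $\gamma_d\ge0$ and $\gamma_J>0$. The controller $K$ *achieves robust $(\gamma_d,\gamma_J)$-regret* over $\mathbf\Delta$ if the loop is robustly stable and, for some margin $\epsilon>0$,
$$
J(K,d,\Delta)\le(\gamma_d^2-\epsilon)\|d\|^2+\gamma_J^2J^o(d,\Delta)\qquad\forall d\in\ell_2,\ \Delta\in\mathbf\Delta.\tag{3}
$$

References [1] and [2] write a strict inequality for each $d\neq0$ and identify it with a strict $H_\infty$ bound. That identification requires a uniform margin, so we make the margin explicit. Additive regret is $\gamma_J=1$, and competitive ratio is $\gamma_d=0$. The excluded case $\gamma_J=0$ has no baseline and is ordinary robust performance. The numbers $\alpha,\gamma_d,\gamma_J$ are fixed from now on.

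### C. Baseline Trajectories

Take a second copy of (1) with the same disturbance, and mark its signals with a superscript $o$. Absorb $\alpha$ into its output $v^o$, so that the constraint in (2) reads $w^o=\Delta v^o$. Choose $K_0$ with $A-B_uK_0$ Schur, and set $q=u^o+K_0x^o$. The $\ell_2$ trajectories of this copy are parameterized by $(d,w^o,q)\in\ell_2$. The map
$$N:(d,w^o,q)\mapsto(v^o,e^o)$$
is stable, causal, LTI, and independent of $K$.

**Assumption 1.** For every $\theta$ and all complex vectors with $(v^o,e^o)=N(e^{j\theta})(0,w^o,q)$, the relations $e^o=0$ and $|w^o|\le|v^o|$ imply $(w^o,q)=0$.

This excludes unit-circle invariant zeros from $u$ to $e$ for each complex frequency response allowed for the uncertainty. For $\alpha=0$ it is condition (iv) of [1, Lemma 1]. It holds for every $\alpha$ if $e=(Q^{1/2}x,R^{1/2}u)$ with $Q,R\succ0$ and $\|D_{vw}\|<1$.

Collect the inputs of both copies in $z=(w,d,w^o,q)$, of dimension $n=2n_w+n_d+n_u$. For a stabilizing $K$, the systems $M$ and $N$ define stable LTI maps
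$$
\Phi_vz=\begin{bmatrix}v\\v^o\end{bmatrix},\quad
\Phi_wz=\begin{bmatrix}w\\w^o\end{bmatrix},\quad
\Phi_ez=e,\quad
\Phi_rz=\begin{bmatrix}\gamma_dd\\ \gamma_Je^o\end{bmatrix}.
$$
Evaluate these maps at $e^{j\theta}$ on a vector $z\in\mathbb C^n$. Form the two-column matrices $V=[v\ \ v^o]$ and $W=[w\ \ w^o]$, and define
$$
\begin{aligned}
G_\theta(z)&=V^*V-W^*W,\\
f_\theta(z)&=|e|^2-\gamma_d^2|d|^2-\gamma_J^2|e^o|^2,\\
\mathcal A_\theta(z)&=\operatorname{diag}(G_\theta(z),f_\theta(z)).
\end{aligned}\tag{4}
$$
Each is linear in $zz^*$. The matrix $\mathcal A_\theta(z)$ is $3\times3$ whatever the size of the plant. For a signal $z\in\ell_2$, write $\mathbf f(z)=\|\Phi_ez\|^2-\|\Phi_rz\|^2$.

**Lemma 1.** Under Assumption 1, $K$ achieves robust regret over $\mathbf\Delta$ if and only if it stabilizes $P$ and
$$
\mathcal A_\theta(z)\not\succeq0\qquad\text{for all }\theta\text{ and all }z\ne0.\tag{5}
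$$

*Proof.* Necessity is Lemma 2(a) in Appendix A.

For sufficiency, take $z=(w,0,0,0)\neq0$. Then $f_\theta(z)\ge0$, so (5) gives $|M_{11}(e^{j\theta})w|<|w|$. Hence the loop is robustly stable.

By compactness, there is $\epsilon>0$ such that $f_\theta(z)\le-\epsilon|z|^2$ whenever $G_\theta(z)\succeq0$. Fix $d$ and $\Delta$, and pair the closed-loop trajectory with any trajectory allowed in (2). Their Fourier transforms satisfy $W=\Delta(e^{j\theta})V$, so $G_\theta\succeq0$ almost everywhere. Parseval's theorem gives $\mathbf f(z)\le-\epsilon\|d\|^2$. Taking the infimum of $\|e^o\|^2$ gives (3). ∎

### D. Output Feedback Control Design

We now replace (5) with a scaled condition. Fix an *order* $k\ge1$. For Hermitian $X_1$ of size $2n_{k-1}$ and $X_2$ of size $n_{k-1}$, define
$$
\begin{aligned}
\Lambda_\theta(X_1,X_2)={}&\Phi_v^{(k)*}(X_1\otimes I)\Phi_v^{(k)}-\Phi_w^{(k)*}(X_1\otimes I)\Phi_w^{(k)}\\
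&+\Phi_e^{(k)*}(X_2\otimes I)\Phi_e^{(k)}-\Phi_r^{(k)*}(X_2\otimes I)\Phi_r^{(k)},
\end{aligned}\tag{6}
$$
with all systems evaluated at $e^{j\theta}$.

A row vector $a$ of length $2n_{k-1}$ lists the coefficients of a $\mathbb C^2$-valued homogeneous polynomial $\xi$ of degree $k-1$. It satisfies $(a\otimes I)\Phi_v^{(k)}z^{[k]}=V\xi(z)$, and likewise for $W$. Splitting $X_1,X_2\succeq0$ into rank-one terms therefore gives
$$
z^{[k]*}\Lambda_\theta z^{[k]}=\sum_l\xi_l(z)^*G_\theta(z)\xi_l(z)+\sum_l|h_l(z)|^2f_\theta(z),\tag{7}
$$
where $\xi_l$ and $h_l$ are homogeneous polynomials in $z$ of degree $k-1$. Conversely, every such sum arises from some $X_1,X_2\succeq0$.

A *scaling of order $k$* is a pair of square FIR systems $(D,E)$, of sizes $2n_{k-1}$ and $n_{k-1}$, that are nonsingular on the unit circle. It defines
$$
Y=\begin{bmatrix}(D\otimes I)\Phi_v^{(k)}\\(E\otimes I)\Phi_e^{(k)}\end{bmatrix},\qquad
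U=\begin{bmatrix}(D\otimes I)\Phi_w^{(k)}\\(E\otimes I)\Phi_r^{(k)}\end{bmatrix}.\tag{8}
$$
If $U$ has full column rank on the unit circle, it has a spectral factor [20]. This is a square LTI system $F$, with $F$ and $F^{-1}$ stable and causal, such that $F^*F=U^*U$ on the circle. Neither $K$ nor $\Delta$ appears in $U$.

To state the order bound, let $M_q$ be the map from $w$ to $u+K_0x$ in $F_L(P,K)$. Assumption 1 and compactness give a constant $c_0$ such that, at every frequency,
$$|(w^o,q)|\le c_0(|d|+\gamma_J|e^o|)\quad\text{whenever }|w^o|\le|v^o|.$$
A *gain bound* is a number $c\ge1$ that is at least as large as $c_0$, $(1-\|M_{11}\|_\infty)^{-1}$, and the $H_\infty$ norms of $\Phi_v,\Phi_e,\Phi_r,M_q$.

**Theorem 1.** Let Assumption 1 hold and let $K$ stabilize $P$. The following are equivalent:

A) $K$ achieves robust $(\gamma_d,\gamma_J)$-regret over $\mathbf\Delta$.

B) There is an order $k$ such that, for every $\theta$, some $X_1,X_2\succ0$ satisfy $\Lambda_\theta(X_1,X_2)\prec0$.

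C) There is a scaling of some order $k$ for which $U$ has full column rank on the unit circle and
$$\|YF^{-1}\|_\infty<1.\tag{9}$$

Conditions B) and C) are also equivalent at each fixed $k$. If A) holds with margin $\epsilon\le1$ and gain bound $c$, then they hold for every $k\ge C/\epsilon^2$, where $C$ depends only on $c$.

*Proof.* *B)→A):* If $\mathcal A_\theta(z)\succeq0$, the right side of (7) is nonnegative. Since $\Lambda_\theta\prec0$, this forces $z=0$. Apply Lemma 1.

*A)→B):* By Lemma 1 and compactness,
$$
\eta:=\min_{\theta,\,|z|=1}\big(-\lambda_{\min}(\mathcal A_\theta(z))\big)>0,\qquad
g:=\max_{\theta,\,|z|=1}\|\mathcal A_\theta(z)\|<\infty.\tag{10}
$$
The matrix $\mathcal A_\theta(z)$ and the number $|z|^2$ are determined by six real linear functionals of $zz^*$. Let $k>78(1+g/\eta)$, and apply Lemma 4 of Appendix C with $m=6$. At each $\theta$ it gives a sum (7) with a negative definite coefficient matrix. A small perturbation makes $X_1$ and $X_2$ positive definite. Lemma 3 of Appendix B bounds $g/\eta$ by $C/\epsilon^2$, which proves the order bound.

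*C)→B):* Inequality (9) says that $Y^*Y-U^*U\prec0$ on the circle. This matrix is $\Lambda_\theta(D^*D,E^*E)$.

*B)→C):* A solution at one frequency remains a solution nearby, and $\Lambda_\theta$ is linear. A partition of unity therefore gives continuous, periodic solutions $X_i(\theta)\succ0$. The systems are real, so $\overline{X_i(-\theta)}$ is also a solution. After averaging, we may assume $X_i(-\theta)=\overline{X_i(\theta)}$.

The Fejér means of $X_i^{1/2}$ are then trigonometric polynomials with real coefficients, and they converge uniformly. Take accurate enough means and multiply them by a delay to make them causal. This gives a scaling with $Y^*Y\prec U^*U$ on the circle. Hence $U$ has full column rank and (9) holds. ∎

At order one, $X_1$ is $2\times2$ and we may normalize $X_2=1$. For $\alpha=0$ this test is the one in [1]. Indeed, $v^o=0$ in that case. Set $w^o=0$ and minimize $|e^o|$ over $q$. With $a=(X_1)_{11}$ and $F_0$ the nominal spectral factor of [1], the test gives
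$$a|v|^2+|e|^2<a|w|^2+|F_0d|^2\qquad\forall(w,d)\ne0.$$
This is the condition in [1, Theorem 4]. Conversely, that condition, Assumption 1, and Finsler's lemma give B) with $X_1=\operatorname{diag}(a,b)$ for large $b$. So the theorem of [1] is the case $\alpha=0$, where order one suffices.

Theorem 1 leads to the following alternation at a chosen order:

1. With $K$ fixed, solve the linear matrix inequalities in B) and fit $(D,E)$.
2. Compute the spectral factor $F$ of $U$.
3. With $(D,E,F)$ fixed, minimize $\|YF^{-1}\|_\infty$ over stabilizing controllers.

Step 3 is convex, because $M$, and hence $Y$, is affine in the Youla parameter [20]. For $k=1$ the controller appears only once in $Y$. Step 3 is then standard $H_\infty$ synthesis for a plant built from $P$, $N$, $D$, and $F^{-1}$. The alternation may miss a feasible controller, but any iterate that satisfies (9) is guaranteed to satisfy (3).

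## III. Other Uncertainty Classes

The proofs in this section use a standard separation fact. Let $\mathcal A(z)$ be a Hermitian matrix that is linear in $zz^*$. Then one of the following holds:

- There are $z_1,\dots,z_p$, not all zero, with $\sum_i\mathcal A(z_i)\succeq0$.
- There are constant vectors $\xi_l$ with $\sum_l\xi_l^*\mathcal A(z)\xi_l<0$ for all $z\neq0$.

Indeed, if the first fails, the compact set $\operatorname{conv}\{\mathcal A(z):|z|=1\}$ can be strictly separated from the positive semidefinite cone.

### A. Time-Varying Uncertainty

For $\nu>0$, let $\mathbf\Delta_\nu$ be the set of causal linear contractions on $\ell_2$ with $\|S\Delta-\Delta S\|\le\nu$. Thus $\mathbf\Delta_2$ contains all causal linear contractions. Equation (2) and Definition 1 apply unchanged. Since $\mathbf\Delta\subset\mathbf\Delta_\nu$, the condition for robust stability is also unchanged.

The next theorem is the regret counterpart of the results of Poolla and Tikku [10], Shamma [8], and Megretski and Treil [9].

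**Theorem 2.** Let Assumption 1 hold and let $K$ stabilize $P$.

1. $K$ achieves robust regret over $\mathbf\Delta_\nu$ for some $\nu>0$ if and only if B) holds with $k=1$.
2. $K$ achieves robust regret over $\mathbf\Delta_2$ if and only if B) holds with $k=1$, $X_2=1$, and a real $X_1$ independent of $\theta$.

*Proof.* *Sufficiency.* Theorem 1 gives robust stability. Its proof also gives a scaling with $E=1$ and $D=\sum_tD_tS^t$. In Statement 2, take $D=X_1^{1/2}$. Write $D$ for $D\otimes I$. By compactness and Parseval's theorem, some $\epsilon>0$ satisfies
$$\|D\Phi_vz\|^2-\|D\Phi_wz\|^2+\mathbf f(z)\le-2\epsilon\|z\|^2\qquad\forall z\in\ell_2.$$
Suppose $w=\Delta v$ and $w^o=\Delta v^o$. The constant matrices $D_t\otimes I$ commute with $\operatorname{diag}(\Delta,\Delta)$, and $\|S^t\Delta-\Delta S^t\|\le t\nu$. Hence
$$\|D\Phi_wz\|\le\|D\Phi_vz\|+\nu\Big(\sum_t t\|D_t\|\Big)\|\Phi_vz\|.$$
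It follows that $\mathbf f(z)\le-\epsilon\|z\|^2$ for small $\nu$, and for every $\nu$ if $D$ is constant. This gives (3).

*Necessity.* For Statement 1, Lemma 2(b) rules out the first alternative above for each $\mathcal A_\theta$. The second alternative and (7) give B), after a small perturbation.

For Statement 2, Lemma 2(c) shows that the compact set
$$\operatorname{conv}\{\operatorname{Re}\mathcal A_\theta(z):\theta\in[0,2\pi],\ |z|=1\}$$
misses the real positive semidefinite cone. Separation gives real vectors $\xi_l$ that work at all frequencies. Perturb the resulting $X_1,X_2$ to be positive definite, and divide by $X_2$. ∎

Thus an LTI controller achieving the regret over $\mathbf\Delta_2$ exists exactly when a standard $H_\infty$ problem is feasible for some value of three real parameters.

### B. Real Parametric Uncertainty

The uncertainty set in [2] is
$$\mathbf\Delta_{\mathbb R}=\{\operatorname{diag}(\delta_1I_{r_1},\dots,\delta_sI_{r_s}):\delta_i\in[-1,1]\}.$$
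For this set, weaken Assumption 1 by replacing $|w^o|\le|v^o|$ with "$w^o=\Delta v^o$ for some $\Delta\in\mathbf\Delta_{\mathbb R}$." Partition the signals by parameter, and put
$$\hat v_i=z^{[k-1]}\otimes\begin{bmatrix}v_i\\v_i^o\end{bmatrix},\qquad
\hat w_i=z^{[k-1]}\otimes\begin{bmatrix}w_i\\w_i^o\end{bmatrix}.$$

**Theorem 3.** Let this form of Assumption 1 hold and let $K$ stabilize $P$. Then $K$ achieves robust regret over $\mathbf\Delta_{\mathbb R}$ if and only if some order $k$ has the following property. For every $\theta$ there are $X_0,\dots,X_s\succ0$ and skew-Hermitian $Z_1,\dots,Z_s$ such that
$$
\sum_{i=1}^s\big(\hat v_i^*X_i\hat v_i-\hat w_i^*X_i\hat w_i+2\operatorname{Re}\hat v_i^*Z_i\hat w_i\big)+\big(z^{[k-1]*}X_0z^{[k-1]}\big)f_\theta(z)\tag{11}
$$
has a negative definite coefficient matrix. If $s=1$, then $k=1$ suffices for any multiplicity $r_1$.

*Proof.* We first show that robust regret is equivalent to
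$$f_\theta(z)<0\quad\text{whenever }z\ne0\text{ and }W=\Delta V\text{ for some }\Delta\in\mathbf\Delta_{\mathbb R}.\tag{12}$$
Necessity is shown at the end of Appendix A. For sufficiency, taking $z=(w,0,0,0)$ shows that $\det(I-\Delta M_{11})$ has no zero on the unit circle. The homotopy $t\Delta$, $0\le t\le1$, shows that its winding number is zero. It therefore has no zero outside the circle or at infinity, so the loop is well-posed and stable. The compactness and Parseval argument of Lemma 1 gives (3).

Next define the row vectors $V_i=[v_i^\top\ \ v_i^{o\top}]$ and $W_i=[w_i^\top\ \ w_i^{o\top}]$, and set
$$G_i=V_i^*V_i-W_i^*W_i,\qquad H_i=j(V_i^*W_i-W_i^*V_i).$$
We have $W_i=\delta_iV_i$ for some $\delta_i\in[-1,1]$ exactly when $G_i\succeq0$ and $H_i=0$. Let $\mathcal A$ be block diagonal with blocks $G_i$, $H_i$, $-H_i$ for all $i$, and $f_\theta$. Then (12) says that $\mathcal A(z)\not\succeq0$ for $z\neq0$.

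Lemma 4 now gives (11), with one $k$ for all $\theta$ by compactness. The blocks $G_i$ produce the terms in $X_i$, and the blocks $\pm H_i$ produce those in $Z_i$. Conversely, each summand in (11) is nonnegative when $\hat w_i=\delta_i\hat v_i$. So the test implies (12).

For $s=1$ we use the argument of [11], [12]. If order one fails at $\theta$, there are $z_1,\dots,z_p$, not all zero, with $\sum_l\mathcal A(z_l)\succeq0$. Stack the rows $V_1(z_l)$ and $W_1(z_l)$ into matrices $\mathbf V$ and $\mathbf W$. Then
$$\mathbf W^*\mathbf W\preceq\mathbf V^*\mathbf V,\qquad \mathbf V^*\mathbf W=\mathbf W^*\mathbf V.$$
Thus $\mathbf Vx\mapsto\mathbf Wx$ is a symmetric contraction on a subspace of $\mathbb C^p$. By Krein's theorem [21], any such map extends to a Hermitian contraction $\Gamma$ on $\mathbb C^p$.

Choose a unitary $O$ with $O\Gamma O^*$ diagonal, and set $z_l'=\sum_iO_{li}z_i$. Each $z'_l$ satisfies the constraint in (12). Since $\sum z_l'z_l'^*=\sum z_lz_l^*$, these vectors are not all zero and $\sum f_\theta(z'_l)\ge0$. This contradicts (12). ∎

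This test also has the form (9). As in Theorem 1, we may take $X_i=D_i^*D_i$ with $D_i$ FIR, and take $Z_i$ to be a skew-Hermitian trigonometric polynomial with real coefficients. With $L_i=(D_i^*)^{-1}Z_i$, the $i$th summand of (11) is
$$|D_i\hat v_i+L_i\hat w_i|^2-|D_i\hat w_i|^2-|L_i\hat w_i|^2.$$
Multiplying $[D_i\ \ L_i]$ by a scalar all-pass function makes it stable and causal without changing these norms. The positive terms of (11) then form $Y$. The negative terms form $U$, which does not involve $K$. For one real parameter, as in the example of [2], the controller step is therefore standard $H_\infty$ synthesis and the test is exact.

### C. SISO Dynamic Uncertainty

For SISO uncertainty, $2\times2$ multipliers are enough if they may be indefinite and may depend on the magnitude of the uncertainty. The proof uses Rantzer's decomposition [13].

**Theorem 4.** Let $n_v=n_w=1$, let Assumption 1 hold, and let $K$ stabilize $P$. Then $K$ achieves robust regret over $\mathbf\Delta$ if and only if, for every $\theta$ and every $\rho\in[0,1]$, some Hermitian $2\times2$ matrix $X$ satisfies
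$$f_\theta(z)+\operatorname{tr}\big[X(\rho^2V^*V-W^*W)\big]<0\qquad\forall z\ne0.\tag{13}$$

*Proof.* If $G_\theta(z)\succeq0$, then $W=\delta V$ with $|\delta|\le1$. The trace vanishes for $\rho=|\delta|$, so (13) implies (5).

Conversely, suppose no $X$ exists at $(\theta,\rho)$. Apply the separation fact to the blocks $\pm(\rho^2V^*V-W^*W)$ and $f_\theta$. The second alternative would give (13), after perturbing and normalizing the weight on $f_\theta$. So there are $z_1,\dots,z_p$, not all zero, with $\sum f_\theta(z_l)\ge0$, whose stacked rows satisfy $\mathbf W^*\mathbf W=\rho^2\mathbf V^*\mathbf V$. Hence $\mathbf W=\rho\Gamma\mathbf V$ with $\Gamma$ unitary. Diagonalizing $\Gamma$ as in Theorem 3 contradicts (5). ∎

## IV. Example

This example shows that the order in Theorem 1 must be allowed to grow as the margin shrinks. Let $\alpha=\gamma_J=1$. Consider a static plant with SISO uncertainty,
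$$v=d_2+u_1,\qquad e=(w+u_2,\ u_1,\ u_2),\qquad y=(d_1,d_2),$$
and the controller
$$u_1=\tfrac12d_1-d_2,\qquad u_2=\tfrac14d_1+d_2.$$
Here $M_{11}=0$ and $q=u^o$. Assumption 1 holds because $e^o=0$ forces $u^o=0$ and $w^o=0$.

**Proposition 1.** This controller achieves robust $(\gamma_d,1)$-regret over $\mathbf\Delta$ exactly when $\gamma_d^2>3$. For each fixed $k$, condition B) fails whenever $\gamma_d^2$ is close enough to $3$.

*Proof.* Let $W=\delta V$ with $|\delta|\le1$. Direct calculation gives
$$
|e|^2=\Big(\tfrac38+\tfrac14|\delta|^2+\tfrac14\operatorname{Re}\delta\Big)|d_1|^2+\operatorname{Re}(\delta d_1\bar d_2)+3|d_2|^2,
\qquad
\min_{u^o}|e^o|^2=\frac{|\delta d_2|^2}{2+|\delta|^2}.
$$
At $\gamma_d^2=3$ we obtain
$$f\le-\tfrac{17}8|d_1|^2+|d_1||\delta d_2|-\tfrac13|\delta d_2|^2\le0.$$
Moreover, $f=0$ at $\delta=0$, $d=(0,1)$, $u^o=0$. If $d=0$ and $z\neq0$, then $f=-|e^o|^2<0$. Lemma 1 gives the first claim.

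For the second claim we use an obstruction due to D'Angelo [18]. Consider the curve $z(t)$, $t\in\mathbb C$, with $w=t^2$, $d=(2t,1)$, $w^o=t$, and $q=0$. On it, $V=[t\ \ 1]$ and $W=tV$. At $\gamma_d^2=3$,
$$f(z(t))=-\tfrac{23}2|t|^2+2\operatorname{Re}(t^2)+O(|t|^3).\tag{14}$$
Suppose B) holds at a fixed order $k$ along a sequence $\gamma_d^2\to3$. Restricting (7) to the curve gives
$$\sigma_0(t)f(z(t))+(1-|t|^2)\sigma_1(t)+\sigma_2(t)=0.\tag{15}$$
Each $\sigma_i$ is a sum of squared moduli of polynomials in $t$ of degree at most $2k$, and $\sigma_2\ne0$. Such sums form a closed cone. Normalize the triple and pass to a convergent subsequence. This gives (15) at $\gamma_d^2=3$ with a nonzero triple.

If $\sigma_0=0$, evaluating (15) on $|t|<1$ gives $\sigma_1=\sigma_2=0$. Hence $\sigma_0\ne0$. The lowest-degree term of a nonzero sum of squared moduli is a positive multiple of a power of $|t|^2$. The same is therefore true of $(1-|t|^2)\sigma_1+\sigma_2$. By (15), the lowest-degree term of $f(z(t))$ depends only on $|t|$. This contradicts (14). ∎

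With the nominal baseline, $J^o=0$ and the worst case is $\delta=1$. The threshold for $\gamma_d^2$ is then $(31+\sqrt{353})/16\approx3.11$, so the two baselines give different answers.

For $\alpha=1$, Theorem 4 recovers the threshold $3$ exactly. On the other hand, Proposition 1 and Theorem 2 show that some $\gamma_d^2>3$ is not achieved over any $\mathbf\Delta_\nu$ with $\nu>0$. Arbitrarily slow variation of a single SISO block can therefore raise the regret by a fixed amount. This cannot happen with the nominal baseline, where order one is exact.

## V. Conclusions

This paper extended the robust regret theorem of Liu and Seiler to a baseline that knows the true plant. Under a unit-circle regularity assumption, regret with a uniform margin is equivalent to a scaled $H_\infty$ condition of finite order. The required order is bounded in terms of the margin and gain bounds alone, and no fixed order works in general. Order one is exact for sufficiently slowly varying uncertainty and, with a skew-Hermitian term, for one real parameter. The best growth rate of the order, and globally optimal joint design of the controller and scalings, are not settled here.

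## Appendix

### A. Construction of the Worst-Case Uncertainty

This appendix turns frequency-domain vectors into one real, causal uncertainty that acts correctly on both copies of the plant. The use of nearby frequencies in case (b) follows [10].

**Lemma 2.** Let Assumption 1 hold, and let $K$ achieve robust regret with margin $\epsilon$ over one of the sets below. Let $z_1,\dots,z_p\in\mathbb C^n$ and $\theta_1,\dots,\theta_p$ satisfy the corresponding condition:

(a) For $\mathbf\Delta$: $p=1$ and $G_{\theta_1}(z_1)\succeq0$.

(b) For $\mathbf\Delta_\nu$ with $\nu>0$: the $\theta_i$ are equal and $\sum_iG_{\theta_i}(z_i)\succeq0$.

(c) For $\mathbf\Delta_2$: $\operatorname{Re}\sum_iG_{\theta_i}(z_i)\succeq0$.

Then
$$\sum_if_{\theta_i}(z_i)\le-\epsilon\sum_i|d_i|^2,$$
and the left side is negative unless all $z_i$ vanish. Here a subscript $i$ marks the vectors associated with $(\theta_i,z_i)$.

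*Proof.* *Step 1: correcting approximate trajectories.* Let $\Delta$ be in the set and let $z\in\ell_2$. Define the residuals $b=w-\Delta v$ and $b^o=w^o-\Delta v^o$. Put
$$
\begin{gathered}
\tilde w=(I-\Delta M_{11})^{-1}b,\qquad \tilde w^o=(I-\alpha\Delta M_{11})^{-1}b^o,\\
z'=z-(\tilde w,\ 0,\ \tilde w^o,\ M_q\tilde w^o).
\end{gathered}\tag{16}
$$
Both inverses have norm at most $(1-\|M_{11}\|_\infty)^{-1}$. The input $(0,\tilde w^o,M_q\tilde w^o)$ makes the second copy follow a trajectory of $F_L(P,K)$. Its output $v^o$ is therefore $\alpha M_{11}\tilde w^o$.

It follows that $z'$ has zero residuals and the same disturbance as $z$. By (2) and (3), $\mathbf f(z')\le-\epsilon\|d\|^2$. Since $\mathbf f$ is a bounded quadratic form,
$$\mathbf f(z)\le-\epsilon\|d\|^2+C(\|b\|+\|b^o\|)\|z\|,\tag{17}$$
with $C$ independent of $\Delta$ and $z$.

*Step 2: constructing $\Delta$.* Replacing $(\theta_i,z_i)$ with $(-\theta_i,\bar z_i)$ conjugates $\mathcal A$. We may therefore assume $\theta_i\in[0,\pi]$. The hypothesis gives a single contraction $\Gamma$ with
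$$\Gamma(v_1,\dots,v_p)=(w_1,\dots,w_p),\qquad \Gamma(v^o_1,\dots,v^o_p)=(w^o_1,\dots,w^o_p).$$
It is complex-linear in cases (a) and (b). In case (c) it is real-linear, because the real part of a Gram matrix is the Gram matrix for the real inner product.

Fix $\beta>0$. Choose an integer $T$ and distinct multiples $\theta_i'\in(0,\pi)$ of $2\pi/T$ with $|\theta_i'-\theta_i|\le\beta$. Define the complex filters
$$\mathcal H_i=\frac1T\sum_{t=0}^{T-1}e^{j\theta_i't}S^t.$$
The response of $\mathcal H_i$ is one at $\theta_i'$ and zero at all other multiples of $2\pi/T$, modulo $2\pi$. The frequencies $\pm\theta_i'$ are distinct. Parseval's identity for the discrete Fourier transform therefore gives $\sum_i(|\mathcal H_i|^2+|\bar{\mathcal H}_i|^2)\le1$ on the circle, where the bar conjugates the coefficients.

Consequently, the map $v\mapsto(\mathcal H_iv)_i$ has norm at most $1/\sqrt2$ on real signals. The map $(y_i)_i\mapsto2\operatorname{Re}\sum_i\mathcal H_iy_i$ has norm at most $\sqrt2$. Define $\Delta$ by placing between these two maps the memoryless gain
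$$\Gamma_t=\Theta^t\Gamma\Theta^{-t},\qquad\Theta=\operatorname{diag}(e^{j\theta_i'}I).$$
Then $\Delta$ is a real, linear, causal contraction with finite memory. It maps $\sum_i\operatorname{Re}(v_ie^{j\theta_i't})$ to $\sum_i\operatorname{Re}(w_ie^{j\theta_i't})$, and does the same for the second copy.

In case (a), $\Gamma_t$ is constant, so $\Delta$ is an FIR system in $\mathbf\Delta$. In case (b), $\Gamma$ commutes with the scalar $e^{j\theta_1}$, so
$$\|S\Delta-\Delta S\|\le\|\Theta\Gamma-\Gamma\Theta\|\le2\beta.$$
Thus $\Delta\in\mathbf\Delta_\nu$ for small $\beta$. In case (c), $\Delta\in\mathbf\Delta_2$.

*Step 3: passing to the limit.* Let the signal $z$ equal $\sum_i\operatorname{Re}(z_ie^{j\theta_i't})$ for $0\le t<L$, and zero otherwise. Each output of $M$ and $N$ differs from its truncated steady state by a sequence whose norm is bounded in $L$. The same holds for $\Delta$ acting on truncated sinusoids.

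The frequency responses at $\theta_i$ and $\theta_i'$ differ by $O(\beta)$. Hence
$$\limsup_{L\to\infty}\frac{\|b\|+\|b^o\|}{\sqrt L}=O(\beta),\qquad
\lim_{L\to\infty}\frac2L\mathbf f(z)=\sum_if_{\theta_i}(z_i)+O(\beta).$$
Also, $2\|z\|^2/L\to\sum|z_i|^2$ and $2\|d\|^2/L\to\sum|d_i|^2$. Multiply (17) by $2/L$, let $L\to\infty$, and then let $\beta\to0$. This proves the inequality.

*Step 4: strictness.* Suppose $\sum f_{\theta_i}(z_i)\ge0$. Then all $d_i=0$. The $(1,1)$ entry of the Gram condition gives $\sum|w_i|^2\le\sum|M_{11}(e^{j\theta_i})w_i|^2$. Thus all $w_i$ and $e_i$ vanish. Since $\gamma_J>0$, all $e_i^o$ vanish too.

By Assumption 1, each nonzero $z_i$ then has $|w_i^o|>|v_i^o|$. The $(2,2)$ entry of the Gram condition shows that there is no such $z_i$. ∎

The same proof gives the necessity of (12). Take $p=1$, and use the given constant matrix $\Delta$ in place of the operator built in Step 2. Both $\Delta$ and $\alpha\Delta$ lie in $\mathbf\Delta_{\mathbb R}$, so the inverses in (16) are bounded by robust stability. They do not depend on $\beta$. In Step 4, invertibility of $I-\Delta M_{11}(e^{j\theta})$ gives $w=0$. The weakened Assumption 1 then gives $z=0$.

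### B. Dependence on the Regret Margin

**Lemma 3.** Let Assumption 1 hold, and let $K$ achieve robust regret over $\mathbf\Delta$ with margin $\epsilon\le1$ and gain bound $c$. Then the numbers in (10) satisfy $g/\eta\le C/\epsilon^2$, where $C$ depends only on $c$.

*Proof.* Below, $C$ denotes constants that depend only on $c$. Clearly $g\le C$, so we may assume $\eta\le1$.

First suppose $G_\theta(z)\succeq0$, and write $f=f_\theta(z)$. Lemma 2(a) gives $|d|^2\le-f/\epsilon$. From $|w|\le|v|\le\|M_{11}\|_\infty|w|+c|d|$ we obtain $|w|+|e|\le C|d|$. Hence $\gamma_J^2|e^o|^2\le C|d|^2-f$. Since $|w^o|\le|v^o|$, the definition of $c_0$ gives
$$|z|^2\le C(|d|^2-f)\le-Cf/\epsilon.\tag{18}$$

Now let $(\theta,z)$ attain the minimum in (10). Then $|z|=1$, $f_\theta(z)\ge-\eta$, and $W^*W\preceq V^*V+\eta I$. Thus $W=\Delta_0V+\sqrt\eta\,\Delta_1$ for some contraction $[\Delta_0\ \ \Delta_1]$.

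Apply (16) at the frequency $\theta$, with $\Delta_0$ in place of $\Delta$. This gives $z'$ with $G_\theta(z')\succeq0$ and $|z-z'|\le C\sqrt\eta$. It follows that $f_\theta(z')\ge-C\sqrt\eta$. Using (18) for $z'$,
$$1\le2|z'|^2+2|z-z'|^2\le C\sqrt\eta/\epsilon.$$
Hence $\eta\ge\epsilon^2/C$. ∎

### C. Polynomial Multipliers

The existence of multipliers of some degree is in the spirit of the theorems of Quillen [15] and Catlin and D'Angelo [16]. Theorem 1 needs a degree that does not depend on the number of variables, so we give a direct proof.

The proof uses reweighting of moment functionals, as in [22]. It also uses vectors that are orthogonal for several forms at once, as in [23], and rank reduction [24]. Finally, it uses Bárány's colorful Carathéodory theorem [25]: if each of $m+1$ finite subsets of $\mathbb R^m$ has $0$ in its convex hull, then one can choose a point from each so that $0$ lies in the convex hull of the chosen points.

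**Lemma 4.** Let $\mathcal A$ be a real-linear map from $n\times n$ Hermitian matrices to Hermitian matrices, and write $\mathcal A(z)=\mathcal A(zz^*)$. Suppose $\mathcal A(Z)$ and $\operatorname{tr}Z$ are determined by
$$a(Z)=(\operatorname{tr}A_1Z,\dots,\operatorname{tr}A_mZ),$$
where the $A_l$ are Hermitian. Suppose also that $\|\mathcal A(z)\|\le g$ and $\lambda_{\min}(\mathcal A(z))\le-\eta<0$ for all unit $z$. Put $c_m=m(1+m\lfloor\sqrt m\rfloor)$, so that $c_6=78$.

If $k>c_m(1+g/\eta)$, there are finitely many vector-valued homogeneous polynomials $\xi_l$ of degree $k-1$ such that $\sum_l\xi_l(z)^*\mathcal A(z)\xi_l(z)$ has a negative definite coefficient matrix.

*Proof.* Suppose not. We will construct a vector that violates the bound on $\lambda_{\min}$.

*Step 1: separation.* The sums in question form a convex cone that misses the open cone of forms with negative definite coefficient matrices. Hence there is a nonzero real linear functional $\mathcal L$ on the forms $z^{[k]*}\Lambda z^{[k]}$ with
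$$\mathcal L(|h|^2)\ge0,\qquad\mathcal L(\xi^*\mathcal A\xi)\ge0$$
for all homogeneous $h$ of degree $k$ and $\xi$ of degree $k-1$. Extend $\mathcal L$ complex-linearly. The $k$th powers of linear forms span the homogeneous polynomials of degree $k$, so
$$\lambda:=\max_{|\phi|=1}\mathcal L(|\phi^*z|^{2k})>0.$$
Let $\phi$ attain the maximum, and define, entry by entry,
$$Z=\mathcal L\big(|\phi^*z|^{2k-2}zz^*\big).$$
Taking $h=(\phi^*z)^{k-1}\psi^*z$ shows that $Z\succeq0$. Taking $\xi$ equal to $(\phi^*z)^{k-1}$ times a constant vector shows that $\mathcal A(Z)\succeq0$. Since $\phi^*Z\phi=\lambda>0$, we may scale $\mathcal L$ so that $\operatorname{tr}Z=1$. Then $\lambda\le1$.

*Step 2: $Z$ has at most one large eigenvalue.* Let $\psi$ be a unit vector orthogonal to $\phi$. Expand $\mathcal L(|(\phi+t\psi)^*z|^{2k})$ and average over the argument of $t\in\mathbb C$. The cross terms vanish, and the remaining terms are nonnegative. Keeping the first two and using the maximality of $\phi$ gives
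$$\lambda+k^2|t|^2\psi^*Z\psi\le\lambda(1+|t|^2)^k.$$
Letting $t\to0$ yields $\psi^*Z\psi\le1/k$. By the Courant–Fischer theorem, all eigenvalues of $Z$ but the largest are at most $1/k$. Thus
$$Z=y_0y_0^*+R,\qquad0\preceq R\preceq I/k.$$

*Step 3: orthogonal approximations of $R$.* Let $r=\lfloor\sqrt m\rfloor$. We construct lists $\mathcal Y_1,\dots,\mathcal Y_{m+1}$ of $r$ vectors each, with zero vectors allowed.

At stage $i$, let $\mathcal S_i$ be the subspace of all $y$ such that $y^*A_ly'=0$ for every $l$ and every $y'\in\{y_0\}\cup\mathcal Y_1\cup\dots\cup\mathcal Y_{i-1}$. Its codimension is at most $m(1+mr)=c_m$. Let $\Pi_i$ be the orthogonal projection onto $\{x:R^{1/2}x\in\mathcal S_i\}$, which also has codimension at most $c_m$. Then $R_i=R^{1/2}\Pi_iR^{1/2}$ has range in $\mathcal S_i$, and
$$R-R_i\succeq0,\qquad\operatorname{tr}(R-R_i)\le c_m/k.$$

Among matrices $R'\succeq0$ with range in $\mathcal S_i$ and $a(R')=a(R_i)$, choose one of least rank. Its rank is at most $r$. Otherwise, the Hermitian matrices supported on its range would have real dimension greater than $m$. A nonzero one would lie in the kernel of $a$. Adding a suitable real multiple of it would lower the rank while preserving $R'\succeq0$.

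We can therefore write $R'=\frac1r\sum_{y\in\mathcal Y_i}yy^*$ with $\mathcal Y_i\subset\mathcal S_i$. This completes stage $i$ and gives
$$0\in\operatorname{conv}\{a(yy^*-R_i):y\in\mathcal Y_i\}.$$

*Step 4: combining the vectors.* Bárány's theorem gives $y_i\in\mathcal Y_i$ and convex weights $t_i$ with $\sum_it_ia(y_iy_i^*-R_i)=0$. Set
$$z=y_0+\sum_i\sqrt{t_i}\,y_i,\qquad\Omega=\sum_it_i(R-R_i)\succeq0,\qquad\tau=\operatorname{tr}\Omega\le c_m/k<1.$$
All cross terms in $z^*A_lz$ vanish by construction, so $a(zz^*)=a(Z-\Omega)$. Hence $|z|^2=1-\tau>0$ and
$$\mathcal A(z)=\mathcal A(Z)-\mathcal A(\Omega)\succeq-g\tau I.$$
The hypothesis now gives $\eta(1-\tau)\le g\tau$. Thus $c_m/k\ge\tau\ge(1+g/\eta)^{-1}$, which contradicts the choice of $k$. ∎
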